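\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{How many sparse layers does it take to count asymmetric communities whose members change?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that estimate the numbers of sender and receiver communities in a multi-layer directed network usually assume that every node keeps its memberships in all layers. We drop this assumption and determine how many layers are then needed in the worst case. The model is a stochastic co-block model with $n$ nodes, $L$ layers of bounded expected degree, and at most $K$ sender and $K'$ receiver communities, where $K\ge3$ and $K'\ge2$ are fixed. Suppose first that the layers draw their parameters independently from one law and that memberships may change arbitrarily. Then the number of sender communities can be estimated consistently if and only if $L/n^{(K-1)(K-2)/2}\to\infty$. A sequential goodness-of-fit test attains this threshold without estimating any membership. Suppose next that the layers share their parameters and that each label is kept from one layer to the next with any fixed probability less than one, and is otherwise redrawn. Then the threshold is $n^X$ for an integer $X$. We prove that $X=(K-2)^2/4+O(1)$ when $K'\ge K/2$, whereas $X$ grows linearly in $K$ when $K'$ is fixed. The lower bounds hold for all estimators, whatever their running time. We also show that a smallest pair of community numbers compatible with the data need not exist.
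\end{abstract}

\section{Introduction}

A multi-layer directed network records several directed graphs on one set of nodes, such as the messages or payments exchanged on successive days. A node may send like one group and receive like another. The stochastic co-block model \cite{RQY} therefore gives each node a sender label and a receiver label, and its multi-layer version \cite{Su} lets the connection probabilities vary between layers. Clustering methods for these models take the numbers $K_s$ and $K_r$ of sender and receiver communities as input.

For a single undirected network, the number of communities can be estimated by goodness-of-fit tests \cite{Lei,JKLW} or by spectral methods \cite{LL}. For multi-layer directed networks, Qing \cite{Qing} estimates $(K_s,K_r)$ by clustering the nodes and testing the aggregated residual. That theory assumes dense layers, memberships common to all layers, and exact recovery of the labels. Common memberships let the evidence about each node accumulate. For example, two common communities can be recovered consistently once the total degree over all layers diverges \cite{LZZ}. Memberships that evolve across layers are left in \cite{Qing} as an open direction.

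If the layers are sparse and the memberships change, this accumulation stops, because a label meets only a bounded number of edges before it is replaced. Ghasemian et al.\ \cite{Gh} derived a threshold for tracking such labels, and Matias and Miele \cite{MM} proposed a likelihood criterion for the number of dynamic communities. A single sparse graph may not even reveal that communities exist \cite{MNS}, and counting them in one graph can be hard for low-degree tests \cite{RSWY}. Still, every layer is a further observation of the same kind of structure, so enough layers should reveal the count. To our knowledge, it was not known how many are enough.

This paper answers that question for bounded degrees and a bounded number of communities. A connected subgraph with $x$ more edges than vertices occurs about $Ln^{-x}$ times in the data. We show that, for weak contrasts, the densities of the subgraphs that occur carry all the available information. We then find how large $x$ must be for these densities to determine the number of communities. Let $K\ge3$ and $K'\ge2$ bound the numbers of sender and receiver communities. Our contributions are as follows.

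\begin{itemize}
\item \textbf{The exact threshold for layer-specific parameters.} If the layers draw their parameters independently from one law and memberships may change arbitrarily, a consistent estimator of $K_s$ exists if and only if $L\gg n^{(K-1)(K-2)/2}$ (Theorem~\ref{thm:general}). An explicit sequential test attains this threshold.

\item \textbf{The threshold for slowly changing memberships.} If the parameters are common and each label is kept with a fixed probability $\eta<1$ and otherwise redrawn, the threshold is $n^X$, where the integer $X$ does not depend on $\eta$. For $K'\ge K/2$,
\[
\tfrac14(K-2)^2-5\le X\le\tfrac14(K-2)^2+30,
\]
and for fixed $K'$ the exponent is of order $K$ (Theorem~\ref{thm:stationary}). So the cost of counting senders depends on how many receiver communities there may be.

\item \textbf{What fewer layers reveal.} For common parameters, we give a procedure for each integer power of $n$ and identify the pairs of community numbers that it accepts. For weak contrasts, no procedure can consistently rule out more (Theorem~\ref{thm:reveal}). Many models need very few layers (Proposition~\ref{prop:easy}). For others, the data rule out $(6,6)$ but cannot decide between $(6,7)$ and $(7,6)$ (Proposition~\ref{prop:nomin}).
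\end{itemize}

Several ingredients have precedents. Subgraph counts were used to fit block models in \cite{BCL}. Finitely many subgraph densities determine an undirected block model \cite{LS}, and $4K^2-K$ vertices suffice for $K$ blocks \cite{GKP}; our problem depends on edges minus vertices instead. Our statistic is a network form of the moment determinants used for the order of a mixture \cite{Lin,DG}. The coupling behind the lower bounds is an elementary form of information percolation \cite{EKPS,PW}. Hiding a phase between two coprime frequencies is an idea from multi-reference alignment \cite{BNR}.

Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:test} constructs the test, and Section~\ref{sec:alg} gives the algorithms and their thresholds. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model and problem setup}\label{sec:model}

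\subsection{The co-block model with changing memberships}

Fix $0\le\lambda_0<\lambda_1$. A \emph{parameter} $M=(\pi^s,\pi^r,B)$ consists of positive probability vectors $\pi^s$ on $\{1,\dots,K_s\}$ and $\pi^r$ on $\{1,\dots,K_r\}$, and a matrix $B\in[\lambda_0,\lambda_1]^{K_s\times K_r}$ with distinct rows and distinct columns. Let $\Theta(k_s,k_r)$ be the set of parameters with $K_s\le k_s$ and $K_r\le k_r$.

\begin{defin}[General model]\label{def:general}
Let $\nu$ be a probability law on the parameters with $K_s$ sender and $K_r$ receiver communities.
\begin{itemize}
\item The parameters $M_\ell=(\pi^s_\ell,\pi^r_\ell,B^{(\ell)})$, $1\le\ell\le L$, are independent draws from $\nu$.
\item Given the parameters, node $i$ has labels $g^s_\ell(i)\sim\pi^s_\ell$ and $g^r_\ell(i)\sim\pi^r_\ell$ in layer $\ell$. Different nodes are independent. The $2L$ labels of one node may have any joint law with these marginals.
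\item Given the parameters and labels, the adjacency matrices $A^{(\ell)}\in\{0,1\}^{n\times n}$ have zero diagonals and independent entries with
\[
\PP\bigl(A^{(\ell)}(i,j)=1\bigr)=B^{(\ell)}\bigl(g^s_\ell(i),g^r_\ell(j)\bigr)/n,\qquad i\ne j.
\]
\end{itemize}
\end{defin}

The following special case uses the dynamics of \cite{Gh}.

\begin{defin}[Stationary model]\label{def:stationary}
All layers have the same parameter $M$. The $2n$ label sequences are independent Markov chains. From one layer to the next, a label is kept with probability $\eta\in[0,1)$ and is otherwise redrawn from $\pi^s$ or $\pi^r$. The law of the data is denoted by $\PP_M$.
\end{defin}

\subsection{Problem statement}

Let $L=L_n$. An estimator $\hat K_s$ is \emph{consistent} in one of these models if $\PP(\hat K_s=K_s)\to1$ as $n\to\infty$ for every member of that model that satisfies the assumptions below. We ask for which sequences $L_n$ a consistent estimator exists. Reversing all edges exchanges senders and receivers, so each result on $K_s$ has a counterpart for $K_r$. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

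\subsection{Technical assumptions}

Two assumptions are in force throughout.

\begin{assum}\label{as:fixed}
The quantities $\lambda_0,\lambda_1,\nu$ and $\eta$ do not depend on $n$.
\end{assum}

Expected degrees in a layer are thus bounded. In the stationary model, a positive fraction of the labels are replaced before they meet any edge, so exact recovery is not available.

\begin{assum}\label{as:bound}
$K_s\le K$ and $K_r\le K'$ for known constants $K\ge3$ and $K'\ge2$.
\end{assum}

Such a bound is needed. Our results imply that no polynomial number of layers suffices for all $K$ at once.

\section{A motif-based goodness-of-fit test}\label{sec:test}

We test $H_0:K_s\le k$ against the underfitted case $H_1:K_s>k$. We first define an oracle statistic and then estimate it.

\subsection{Oracle test statistic}

A \emph{motif} $F$ is a bipartite multigraph whose two vertex classes are called senders and receivers. It has $v(F)$ vertices and $e(F)$ edges. Its density is
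\[
t(F,M)=\E\prod_{(i,j)\in E(F)}B(a_i,b_j),\qquad t(F,\nu)=\int t(F,M)\,\nu(dM),
\]
where the labels $a_i\sim\pi^s$ and $b_j\sim\pi^r$ are independent. The \emph{excess} of a multigraph is
\[
\exc(F)=\max\{e(S)-v(S): S\text{ is a nonempty subgraph of }F\}.
\]
If $F$ is connected, then $\exc(F)=e(F)-v(F)$, since $F$ can be grown from $S$ by adding edges with at most one new vertex each. Hence a forest has excess $-1$, and the excess of any other multigraph is the sum of $e-v$ over its components that contain a cycle. Subdividing edges does not change the excess.

Represent sender community $a$ by the vector $u_a=(B(a,b)\sqrt{\pi^r(b)})_b$. Let $U=u_a$ with $a\sim\pi^s$, let $\Sigma=\E UU^\top$, and let $V=\Sigma^{1/2}U$. Draw $M\sim\nu$ and then independent copies $V_0,\dots,V_k$ of $V$. The oracle statistic is
\begin{equation}\label{eq:T}
T(k)=\E\prod_{0\le i<j\le k}\|V_i-V_j\|^2 .
\end{equation}

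\begin{lem}\label{lem:oracle}
$T(k)=0$ under $H_0$, and $T(k)>0$ under $H_1$. Moreover, $T(k)=\sum_Fc_{k,F}\,t(F,\nu)$, a finite sum over simple motifs of excess at most $\binom k2$, with coefficients that do not depend on $\nu$.
\end{lem}

The motifs are explicit. Expand \eqref{eq:T} into inner products, and replace each $\ip{V_i}{V_j}$ by a path of length four from sender $i$ to sender $j$.

\subsection{Practical test statistic and its guarantees}

For a simple motif with $v$ vertices and $e$ edges, put
\[
\hat t(F)=\frac1L\sum_{\ell=1}^L\frac{n^{e}}{n(n-1)\cdots(n-v+1)}\sum_{\phi}\prod_{(i,j)\in E(F)}A^{(\ell)}(\phi(i),\phi(j)),
\]
where $\phi$ runs over the injections of the vertices of $F$ into the nodes. The practical statistic is $\hat T_n(k)=\sum_Fc_{k,F}\,\hat t(F)$. It requires no clustering and no knowledge of how the labels change.

\begin{thm}[Behavior of the statistic]\label{thm:stat}
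In the general model, $\E\hat t(F)=t(F,\nu)$ and
\[
\operatorname{Var}\hat t(F)=O\Bigl(\frac1n+\frac1L+\frac{n^{\exc(F)}}L\Bigr)
\]
for every simple motif $F$. The term $1/L$ can be omitted in the stationary model. In particular, $\hat T_n(k)=T(k)+O_P\bigl((n^{-1}+n^{\binom k2}/L)^{1/2}\bigr)$.
\end{thm}

\section{Selection algorithms and the number of layers they need}\label{sec:alg}

Both algorithms use a threshold of the form $\tau_n(x)=(n^{-1}+n^x/L)^{1/4}$.

\subsection{Sequential testing in the general model}

\begin{alg}\label{alg:seq}
Set $x=\binom{K-1}2$. For $k=1,\dots,K-1$, compute $\hat T_n(k)$. Return the first $k$ with $\hat T_n(k)<\tau_n(x)$. If there is none, return $K$.
\end{alg}

\begin{thm}[Exact threshold in the general model]\label{thm:general}
Under Assumptions \ref{as:fixed} and \ref{as:bound}, a consistent estimator of $K_s$ exists in the general model if and only if
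\[
L\big/n^{(K-1)(K-2)/2}\to\infty .
\]
In that case Algorithm~\ref{alg:seq} is consistent. The condition is necessary even if it is known that $K_r=2$, that the layers are independent, and that $\nu$ is one of two specified laws of finite support.
\end{thm}

\begin{rem}
For the lower bound, we take the sender communities to be points on a line. The squared Vandermonde product in \eqref{eq:T} then has the least possible excess among polynomials in the moments that vanish on all laws with $K-1$ atoms. Below that excess, a mixture of laws with $K$ atoms can imitate a mixture of laws with $K-1$ atoms exactly.
\end{rem}

\subsection{Model fitting in the stationary model}

When the layers share one parameter, the density of a motif is the product of the densities of its components. Different components can then be counted in different layers, which lowers the threshold.

\begin{defin}
For an integer $x\ge-1$, two parameters $M$ and $M'$ are \emph{$x$-equivalent} if $t(F,M)=t(F,M')$ for every connected motif with $\exc(F)\le x$. Let $\mathcal S_x(M)$ be the set of pairs with $k_s\le K$ and $k_r\le K'$ for which $\Theta(k_s,k_r)$ contains a parameter that is $x$-equivalent to $M$.
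\end{defin}

By Lemma~\ref{lem:finite} in the Appendix, $x$-equivalence on $\Theta(K,K')$ is decided by a finite list $\mathcal F_x$ of simple connected motifs of excess at most $x$. The list depends only on $K$, $K'$ and $x$.

\begin{alg}\label{alg:fit}
Given $x$, accept each pair with $k_s\le K$ and $k_r\le K'$ for which some $M'\in\Theta(k_s,k_r)$ satisfies
\[
\max_{F\in\mathcal F_x}|\hat t(F)-t(F,M')|\le\tau_n(x).
\]
Return the smallest $k_s$ in an accepted pair, or $K$ if no pair is accepted.
\end{alg}

\begin{thm}[What $L$ layers reveal]\label{thm:reveal}
Consider the stationary model under Assumptions \ref{as:fixed} and \ref{as:bound}.
\begin{enumerate}
\item[(a)] If $x\ge-1$ and $L/n^x\to\infty$, then the set of pairs accepted by Algorithm~\ref{alg:fit} equals $\mathcal S_x(M)$ with probability tending to one.
\item[(b)] Let $x\ge0$, and let $M$ and $M'$ be $(x-1)$-equivalent. Suppose that the entries of both matrices lie in one interval of length $w<(1-\eta)/(1+\eta)$. Then
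\[
d_{\mathrm{TV}}(\PP_M,\PP_{M'})\le1-\exp(-CLn^{-x}),
\]
where $C$ depends only on $x$, $w$ and $\eta$.
\end{enumerate}
\end{thm}

Suppose that $\lambda_1-\lambda_0<(1-\eta)/(1+\eta)$ and $n^x\ll L\ll n^{x+1}$. The theorem then says that the pairs outside $\mathcal S_x(M)$ can be ruled out, and that no method can rule out the pairs inside it. The next result needs no restriction on $\lambda_1-\lambda_0$. Let $X=X(K,K')$ be the least $x\ge-1$ such that $x$-equivalent parameters in $\Theta(K,K')$ always have the same $K_s$.

\begin{thm}[Threshold in the stationary model]\label{thm:stationary}
Under Assumptions \ref{as:fixed} and \ref{as:bound}, and for each $\eta\in[0,1)$, a consistent estimator of $K_s$ exists in the stationary model if and only if $L/n^X\to\infty$. In that case Algorithm~\ref{alg:fit} with $x=X$ is consistent. The integer $X$ depends only on $K$ and $K'$, and it satisfies the following bounds.
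\begin{enumerate}
\item[(a)] $K-2\le X\le\min\bigl\{\binom{K-1}2,\ \tfrac14(K-2)^2+30,\ 4K\,(K')^{K'}\bigr\}$.
\item[(b)] $X\ge ab-a-b$ for all coprime $a,b\ge3$ with $a\le K'$ and $a+b\le K$.
\item[(c)] If $K'\ge K/2$, then $\tfrac14(K-2)^2-5\le X\le\tfrac14(K-2)^2+30$.
\end{enumerate}
\end{thm}

\begin{rem}
The exponent is the same for $\eta=0.99$ as for independent layers. Slower change only reduces the contrast at which the hard examples are guaranteed to be hard. That contrast does not depend on $K$ or on $n$.
\end{rem}

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:stationary} concerns the worst case. Many parameters are far easier.

\begin{prop}\label{prop:easy}
In the stationary model, Algorithm~\ref{alg:fit} returns $K_s$ with probability tending to one in each of the following cases.
\begin{enumerate}
\item[(a)] The sender communities have distinct expected out-degrees, $x=-1$, and $L\ge1$.
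\item[(b)] The matrix $B$ has rank $K_s$, $x=0$, and $L\to\infty$.
\end{enumerate}
\end{prop}

Case (b) never applies to the side with more communities. The next example has equal degrees and low rank.

\begin{Ex}[Two polygons]\label{ex:poly}
Let $a,b\ge3$ be coprime. Identify sender communities with points $z$, and receiver communities with points $y$, of the complex unit circle. Put
\begin{equation}\label{eq:circle}
B(z,y)=\beta+2\varepsilon\Re(z\bar y),
\end{equation}
where $\beta=(\lambda_0+\lambda_1)/2$ and $0<4\varepsilon<\min\{\lambda_1-\lambda_0,(1-\eta)/(1+\eta)\}$. Let $Q_{\alpha,\varphi}$ give mass $1/(a+b)$ to each vertex of the regular $a$-gon through $e^{\mathrm i\alpha}$ and to each vertex of the regular $b$-gon through $e^{\mathrm i\varphi}$. Masses add where vertices coincide. This law has $a+b-1$ atoms if $ab(\alpha-\varphi)\in2\pi\mathbb Z$, and $a+b$ atoms otherwise.

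Take $\pi^s=Q_{0,\varphi}$, and take $\pi^r$ uniform on a regular $a$-gon. Turning the $b$-gon changes $K_s$, but it changes no density of excess below $ab-a-b$ (Lemma~\ref{lem:poly}). For $a=4$ and $b=5$, one cannot tell eight sender communities from nine when $L\ll n^{11}$.
\end{Ex}

The procedures of \cite{Qing} look for the smallest adequate pair $(k_s,k_r)$. When memberships change, the answer can depend on how the pairs are ordered.

\begin{prop}[No smallest pair]\label{prop:nomin}
Let $k\ge7$ be odd, and put $x_k=(k^2-4k-1)/4$. There are $(x_k-1)$-equivalent parameters of the form \eqref{eq:circle} with community numbers $(k-1,k)$ and $(k,k-1)$. No parameter in $\Theta(k-1,k-1)$ is $(k-3)$-equivalent to them.
\end{prop}

Take $k=7$, $K,K'\ge7$ and $n^4\ll L\ll n^5$. By Theorem~\ref{thm:reveal}, the data show that some side has at least seven communities, but no method can tell which side.

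\section{Conclusion}\label{sec:concl}

For sparse directed layers with changing memberships, the worst-case number of layers needed to count up to $K$ sender communities is a power of $n$. The exponent is exactly $(K-1)(K-2)/2$ when the layers have their own parameters. It is $(K-2)^2/4+O(1)$ in the stationary model with $K'\ge K/2$. Our algorithms show that these limits are attained, and they are not meant for practical use at large $K$. A method that uses fewer layers needs further assumptions, such as those of Proposition~\ref{prop:easy}.

Several questions remain. We have not determined the bounded term in $X$, or the order of $X$ when $K'$ is large but much smaller than $K$. Our results also do not cover a growing number of communities, or the stationary model with $\eta$ tending to one.

\appendix

\section{Behavior of the test statistic}

Throughout the Appendix, $C$ denotes constants that do not depend on $n$ or $L$.

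\subsection{Proof of Lemma \ref{lem:oracle}}

The vectors $u_a$ are distinct, and $\Sigma^{1/2}$ is injective on their span. So $V$ takes exactly $K_s$ values. The product in \eqref{eq:T} is positive precisely when $V_0,\dots,V_k$ are distinct, which proves the first claim.

Expand each factor as $\ip{V_i}{V_i}-2\ip{V_i}{V_j}+\ip{V_j}{V_j}$. Each resulting term is a multigraph on $k+1$ vertices, in which every pair contributes an edge or a loop at one of its two members. A subgraph that omits $m$ vertices loses the $\binom m2$ contributions of the pairs among them. It therefore has
\[
e-v\le\binom{k+1}2-\binom m2-(k+1-m)\le\binom k2,
\]
because $m-\binom m2\le1$.

Now $\ip{u_a}{u_{a'}}=\E_bB(a,b)B(a',b)$ corresponds to a path of length two. Likewise $u_a^\top\Sigma u_{a'}=\E\ip{u_a}U\ip U{u_{a'}}$ corresponds to a path of length four. Replacing every edge and loop by such a path gives a simple motif with the same excess. \qed

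\subsection{Proof of Theorem \ref{thm:stat}}

Write $\hat t(F)=L^{-1}\sum_\ell Y_\ell$, and let $\bar Y_\ell$ be the mean of $Y_\ell$ given all parameters and labels. Then $\bar Y_\ell$ is the average over $\phi$ of $\prod B^{(\ell)}(g^s_\ell(\phi(i)),g^r_\ell(\phi(j)))$. Given the parameters, it has mean $t(F,M_\ell)$, because $\phi$ is injective. This proves unbiasedness. The variance is a sum of three parts.

First, $L^{-1}\sum_\ell t(F,M_\ell)$ has variance $O(1/L)$, and it is constant in the stationary model.

Second, given the parameters, two terms of $\bar Y_\ell$ are independent unless their injections share a node. So $\bar Y_\ell$ has conditional variance $O(1/n)$. By convexity, so does $L^{-1}\sum_\ell\bar Y_\ell$.

Third, given the parameters and labels, the $Y_\ell$ are independent. Two copies of $F$ in a layer are uncorrelated unless they share an edge. Suppose that their common edges form a copy of $S\subseteq F$. There are $O(n^{2v-v(S)})$ such pairs, and each has covariance at most $(\lambda_1/n)^{2e-e(S)}$. After normalization, they contribute $O(n^{e(S)-v(S)})=O(n^{\exc(F)})$ to the conditional variance of $Y_\ell$. So the third part is $O(n^{\exc(F)}/L)$. The claim on $\hat T_n(k)$ follows from Lemma~\ref{lem:oracle}. \qed

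\section{Percolation coupling and proof of Theorem \ref{thm:reveal}}\label{app:coupling}

\subsection{The coupling}

Consider the stationary model with entries in $[\beta_0,\beta_0+w]$. Introduce a sender site and a receiver site for each node and layer. There are two kinds of bonds.

A \emph{temporal bond} joins the sites of the same node and side in consecutive layers. It is open if the label is kept rather than redrawn, which has probability $\eta$.

A \emph{spatial bond} joins sender site $i$ to receiver site $j\ne i$ in one layer. Independently of everything else, it is \emph{forced} with probability $\beta_0/n$, \emph{open} with probability $w/n$, and empty otherwise. A forced bond carries an edge. An open bond carries an edge with probability $(B-\beta_0)/w$, evaluated at the labels of its ends.

This construction generates $\PP_M$. The collection $\mathcal W$ of bond states has a law that does not depend on $M$.

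Contract the open temporal bonds. The open spatial bonds then form a motif $G$. The temporal bonds form a forest, so contraction preserves the excess of each open component. Given $\mathcal W$, the vertices of $G$ have independent labels. For a set $S$ of open spatial bonds,
\begin{equation}\label{eq:couple}
\PP(\text{all bonds of }S\text{ carry edges}\mid\mathcal W)=w^{-|S|}\sum_{S'\subseteq S}(-\beta_0)^{|S|-|S'|}\,t(S',M).
\end{equation}
These probabilities determine the conditional law of the data, by inclusion and exclusion. That law therefore depends on $M$ only through the densities of the subgraphs of $G$. For a single layer with $M\sim\nu$, the same holds with $t(\cdot,\nu)$.

A \emph{core} is a connected set of bonds with minimum degree at least two. An open component of excess at least $x\ge0$ contains an open core of excess exactly $x$. To find one, delete bonds on cycles until the excess is $x$, and then remove leaves.

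\begin{lem}\label{lem:cores}
If $w<(1-\eta)/(1+\eta)$ and $x\ge0$, then $\sum_H\PP(H\text{ is open})\le CLn^{-x}$, where the sum is over the cores of excess $x$.
\end{lem}

\begin{proof}
Weight each path by the probability that it is open. Put $\theta=\sum_{j\in\mathbb Z}\eta^{|j|}=(1+\eta)/(1-\eta)$ and $\chi=\theta/(1-w\theta)$. A path with $m$ spatial bonds consists of these bonds and $m+1$ temporal runs, which may be empty. So the paths from a given site have total weight at most $\sum_m\theta^{m+1}w^m=\chi$. If both ends are given and $m\ge1$, the last spatial bond must land on a given node. Such paths have total weight at most $\chi/n$, and this also holds when the two ends coincide.

A core of excess $x\ge1$ is a subdivision of a multigraph with minimum degree at least three and at most $2x$ vertices. For $x=0$, it is a subdivision of a single loop. The number of these multigraphs depends only on $x$. The edges that correspond to purely temporal paths contain no cycle, so they lie in a spanning tree. Each of the $x+1$ edges outside that tree corresponds to a path with a spatial bond.

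Fix the multigraph and the tree. There are $2nL$ choices of a root site. Each tree edge then contributes at most $\chi$, and each other edge contributes at most $\chi/n$. The total is at most $CnL\,n^{-x-1}$.
\end{proof}

\subsection{Proof of part (b)}

Suppose that no core of excess $x$ is open. Then every connected subgraph of $G$ has excess at most $x-1$. By \eqref{eq:couple}, the conditional laws under $M$ and $M'$ agree.

The events that the individual cores are not open are decreasing events of a product measure. Harris's inequality \cite{Har} states that such events are positively correlated. Every core contains a spatial bond, so it is open with probability at most $w/n\le1/2$. Thus
\[
1-d_{\mathrm{TV}}(\PP_M,\PP_{M'})\ge\prod_H\bigl(1-\PP(H\text{ is open})\bigr)\ge\exp\Bigl(-2\sum_H\PP(H\text{ is open})\Bigr).
\]
Lemma~\ref{lem:cores} completes the proof. \qed

\subsection{Proof of part (a)}

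\begin{lem}\label{lem:finite}
There is a finite list $\mathcal F_x$ of simple connected motifs of excess at most $x$ such that any two parameters in $\Theta(K,K')$ with equal densities on $\mathcal F_x$ are $x$-equivalent.
\end{lem}

\begin{proof}
We first show that simple motifs suffice. View $B$ as an operator from $L^2(\pi^r)$ to $L^2(\pi^s)$. A path of length $2j+1$ corresponds to the kernel of $(BB^*)^jB$. Given $M$ and $M'$, choose finitely many coefficients with $\sum_{j\ge1}c_j\sigma^{2j}=1$ for each nonzero singular value $\sigma$ of either operator. Then $B=\sum_{j\ge1}c_j(BB^*)^jB$, and the same holds for $B'$. Substitute this identity at every edge of a connected motif. Its density becomes the same linear combination, under both parameters, of densities of simple connected motifs with the same excess.

Next, pad all parameters to size $K\times K'$ with zero weights. The differences $t(F,M)-t(F,M')$, for simple connected $F$ of excess at most $x$, are polynomials in finitely many variables. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them.
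\end{proof}

By Theorem~\ref{thm:stat}, $\max_{F\in\mathcal F_x}|\hat t(F)-t(F,M)|\le\tau_n(x)$ with probability tending to one. On this event, every pair in $\mathcal S_x(M)$ is accepted.

Now take a pair outside $\mathcal S_x(M)$. If zero weights and repeated rows or columns are allowed, the triples of size $k_s\times k_r$ form a compact set. Each triple reduces to a member of $\Theta(k_s,k_r)$ with the same densities. By Lemma~\ref{lem:finite}, the continuous function $\max_{F\in\mathcal F_x}|t(F,M')-t(F,M)|$ has a positive minimum on this set. The pair is rejected once $2\tau_n(x)$ is below that minimum. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Put $x=\binom{K-1}2$. Suppose that $L/n^x\to\infty$. Then $\tau_n(x)\to0$, and $\hat T_n(k)-T(k)=O_P(\tau_n(x)^2)$ for all $k\le K-1$. By Lemma~\ref{lem:oracle}, Algorithm~\ref{alg:seq} is consistent. We prove necessity in four steps.

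\medskip\noindent\textbf{Step 1: Communities on a line.}
Call a finitely supported law $Q$ on $\mathbb R$ \emph{standard} if its moments satisfy $m_1=0$ and $m_2=1$. Define $M_Q$ by taking $\pi^s=Q$, taking $\pi^r$ uniform on $\{-1,1\}$, and setting
\[
B(z,y)=\beta+\varepsilon zy,\qquad\beta=(\lambda_0+\lambda_1)/2 .
\]
Expanding the product over the edges gives
\begin{equation}\label{eq:line}
t(F,M_Q)=\sum_{S\subseteq E(F)}\beta^{e(F)-|S|}\varepsilon^{|S|}\prod_{\text{senders }i}m_{\deg_S(i)}\prod_{\text{receivers }j}\mathbf 1\{\deg_S(j)\text{ is even}\}.
\end{equation}
In a nonzero term, no vertex has degree one. Summing $\deg_S-2$ over the vertices that $S$ touches gives $2(e(S)-v(S))$. Assign weight $j-2$ to $m_j$. If $\exc(F)\le x'$ with $x'\ge0$, it follows that \eqref{eq:line} is a polynomial in $m_3,m_4,\dots$ whose monomials have weight at most $2x'$.

\medskip\noindent\textbf{Step 2: There is no relation of small weight.}
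The next lemma reflects the classical fact that Hankel minors generate the relations among the moments of $q$ atoms. We give a direct proof.

\begin{lem}\label{lem:relation}
Let $f$ be a nonzero polynomial in $s_0,s_1,\dots$, where $s_j$ has weight $j$. Suppose that $f$ vanishes at $s_j=\sum_{i=1}^qp_iz_i^j$ for all real $p_i$ and $z_i$. Then $f$ has a monomial of weight at least $q(q+1)$.
\end{lem}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. For distinct $z_i$ and nonzero $p_i$, the Jacobian of $(p,z)\mapsto(s_0,\dots,s_{2q-1})$ is nonsingular, since it is a rescaled confluent Vandermonde matrix. So $f$ involves some $s_{j_0}$ with $j_0\ge2q$. Differentiating in $p_q$ at $p_q=0$ shows that $\sum_jz_q^j\,\partial f/\partial s_j$ vanishes on sums of $q-1$ atoms, for every $z_q$. Hence the nonzero polynomial $\partial f/\partial s_{j_0}$ vanishes on such sums. By induction, it has a monomial of weight at least $q(q-1)$. Adding $j_0$ gives the claim.
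\end{proof}

Let $f\ne0$ be a polynomial in $m_3,m_4,\dots$ that vanishes on all standard laws with exactly $K-1$ atoms. We claim that its largest weight $W$ is at least $2x$.

Put $q=K-2$. Take distinct nonzero $z_1,\dots,z_q$ and positive $p_1,\dots,p_q$ with sum one. For large $R$, let $Z_R$ equal $Rz_i$ with probability $p_i/(Rz_i)^2$, and zero otherwise. Then $\E Z_R=O(1/R)$, and $\E Z_R^j=R^{j-2}s_{j-2}$ for $j\ge2$. The standardized law of $Z_R$ has $K-1$ atoms, and its moments satisfy $R^{2-j}m_j\to s_{j-2}$.

Divide the identity $f=0$ by $R^W$ and let $R\to\infty$. The part of $f$ of weight $W$, with $m_j$ replaced by $s_{j-2}$, vanishes. Multiply its monomials by powers of $s_0$ so that they all have the same degree. The resulting nonzero polynomial vanishes for all positive $p_i$ and distinct nonzero $z_i$, and so for all real values. Lemma~\ref{lem:relation} gives $W\ge(K-2)(K-1)=2x$.

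\medskip\noindent\textbf{Step 3: Matching two mixtures.}
Let $\Phi(Q)\in\mathbb R^d$ list the nonconstant monomials in $m_3,m_4,\dots$ of weight at most $2x-2$. By Step 2, the values of $\Phi$ on standard laws with $K-1$ atoms lie in no affine hyperplane. Choose such laws $Q_0,\dots,Q_d$ whose images are the vertices of a simplex.

Split one atom of each $Q_i$ into two nearby atoms and standardize. This gives laws $Q_i'$ with $K$ atoms. If the splits are small, the simplex with vertices $\Phi(Q_i')$ still contains the centroid of the first simplex. So some mixture of the $Q_i'$ has the same mean of $\Phi$ as the uniform mixture of the $Q_i$.

Choose $\varepsilon$ so small that the entries of all the $M_{Q_i}$ and $M_{Q_i'}$ lie in a subinterval of $[\lambda_0,\lambda_1]$ of length $w<1$. We obtain a law $\nu$ with community numbers $(K-1,2)$ and a law $\nu'$ with community numbers $(K,2)$. By Step 1,
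\[
t(F,\nu)=t(F,\nu')\quad\text{for every motif with }\exc(F)\le x-1,
\]
whether or not $F$ is connected.

\medskip\noindent\textbf{Step 4: Coupling the data.}
Draw all labels independently, and apply the coupling of Appendix~\ref{app:coupling} to one layer. By \eqref{eq:couple}, the two conditional laws agree unless $\exc(G)\ge x$. In that case, $G$ contains disjoint cores whose excesses are positive and sum to $x$. Disjoint cores are open independently. Lemma~\ref{lem:cores}, with $L=1$ and $\eta=0$, bounds the probability of this event by $Cn^{-x}$.

The layers are independent, so the two data sets can be coupled to agree with probability at least $(1-Cn^{-x})^L$. If $L/n^x\not\to\infty$, this is bounded away from zero along a subsequence. No estimator is then consistent under both $\nu$ and $\nu'$. \qed

\section{Proof of Theorem \ref{thm:stationary}}

\subsection{The threshold is $n^X$}

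The bounds proved below show that $X$ is finite. If $L/n^X\to\infty$, Theorem~\ref{thm:reveal}(a) and the definition of $X$ show that Algorithm~\ref{alg:fit} is consistent.

Applying one map $B\mapsto c+c'B$, with $c'>0$, to two parameters preserves their community numbers. It also preserves $x$-equivalence, because the new density of $F$ is a fixed linear combination of the old densities of its subgraphs. Hence $X$ does not depend on $\lambda_0$ or $\lambda_1$.

If $L/n^X\not\to\infty$, then $X\ge0$. Take $(X-1)$-equivalent parameters with different $K_s$. Shrink their entries by such a map into a subinterval of $[\lambda_0,\lambda_1]$ of length less than $(1-\eta)/(1+\eta)$. By Theorem~\ref{thm:reveal}(b), their total variation distance is bounded away from one along a subsequence. So no estimator is consistent.

\subsection{Lower bounds on $X$}

Let $Q$ be a standard law with $K$ atoms. Its Gaussian quadrature $Q'$ with $K-1$ nodes is a law with the same moments up to order $2K-3$. A monomial that involves a higher moment has weight at least $2K-4$. By \eqref{eq:line}, $M_Q$ and $M_{Q'}$ are $(K-3)$-equivalent. Hence $X\ge K-2$.

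\begin{lem}\label{lem:poly}
Let $a,b\ge3$ be coprime, and let $B$ be given by \eqref{eq:circle}. Let $\pi^s$ and $\pi^r$ be mixtures of uniform laws on regular $a$-gons and $b$-gons inscribed in the unit circle. Rotating all the $b$-gons by a common angle $\varphi$ gives an $(ab-a-b-1)$-equivalent parameter.
\end{lem}

\begin{proof}
In $t(F,M)$, condition on the polygon from which each vertex draws its label. Expand each edge factor as $\beta+\varepsilon z\bar y+\varepsilon\bar zy$. A term selects the subgraph $S$ of edges that do not contribute $\beta$, and it raises the label of each vertex $i$ to an integer power $c_i$. These powers satisfy $\sum_ic_i=0$ and $|c_i|\le\deg_S(i)$, with $|c_i|=1$ when $\deg_S(i)=1$.

The term has mean zero unless each $c_i$ is a multiple of the size of the polygon of $i$. Suppose that this holds. Then $S$ has no vertex of degree one. Let $c$ be the sum of the $c_i$ over the vertices on $b$-gons. It is a multiple of $b$. It is also a multiple of $a$, because $\sum_ic_i=0$. The rotation multiplies the term by $e^{\mathrm ic\varphi}$, so it has no effect unless $|c|\ge ab$.

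A vertex of $S$ on a $b$-gon has $c_i=0$ or $|c_i|\ge b$. In both cases, $\deg_S(i)-2\ge|c_i|(1-2/b)$. The same holds with $a$ for the vertices on $a$-gons. If $|c|\ge ab$, we obtain
\[
2\bigl(e(S)-v(S)\bigr)\ge ab\Bigl(1-\frac2b\Bigr)+ab\Bigl(1-\frac2a\Bigr)=2(ab-a-b).
\]
Thus $\exc(F)\ge ab-a-b$.
\end{proof}

In Example~\ref{ex:poly}, distinct points give distinct rows and columns, since the points on each side span the plane. The angles $\varphi=0$ and $\varphi=\pi/(ab)$ give community numbers $(a+b-1,a)$ and $(a+b,a)$. Lemma~\ref{lem:poly} therefore proves (b).

For the lower bound in (c), we may assume $K\ge7$, since otherwise the bound is at most $-1$. Put $a=K/2-j$ and $b=K/2+j$. Here $j=\frac12$ if $K$ is odd, $j=1$ if $K\equiv0\pmod4$, and $j=2$ if $K\equiv2\pmod4$. Then $a$ and $b$ are coprime, $3\le a\le K'$, and
\[
ab-a-b=\tfrac14(K-2)^2-1-j^2\ge\tfrac14(K-2)^2-5 .
\]

\subsection{Two simple upper bounds on $X$}

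Lemma~\ref{lem:oracle} gives $X\le\binom{K-1}2$.

For the next bound, note that two laws on a Euclidean space, with at most $q$ atoms each, are equal if their moments agree up to order $2q-1$. This follows by interpolation on the union of their supports.

Draw $b_1,\dots,b_{K'}$ independently from $\pi^r$. Given these labels, let $\rho$ be the law of $(B(a,b_j))_{j\le K'}$ for $a\sim\pi^s$. It has at most $K$ atoms, so it is determined by the vector $Y$ of its moments of order at most $2K-1$. The random vector $Y$ takes at most $q=(K')^{K'}$ values. Its moments of order at most $2q-1$ are densities of motifs with fewer than $4Kq$ edges. Hence $4Kq$-equivalent parameters give the same law of $\rho$. The largest possible number of atoms of $\rho$ is $K_s$. So $X\le4Kq$.

\subsection{The upper bound $\frac14(K-2)^2+30$}

Let $\mu$ be a finitely supported law on $\mathbb R^r$. For a multigraph $\Gamma$, with loops allowed, put
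\[
[\Gamma]_\mu=\E\prod_{\{i,j\}\in E(\Gamma)}\ip{U_i}{U_j},
\]
where the $U_i\sim\mu$ are independent. If $\mu$ is the law of the vector $U$ of Section~\ref{sec:test}, this is the density of the motif obtained by placing a receiver on each edge of $\Gamma$. Two such laws can be put in the same space by adding zero coordinates. It therefore suffices to apply the following lemma, with $\mu$ coming from the parameter that has more sender communities.

\begin{lem}\label{lem:main}
Let $\mu$ and $\mu'$ be finitely supported laws on $\mathbb R^r$, and let $\mu$ have exactly $k\ge2$ atoms. Suppose that $[\Gamma]_\mu=[\Gamma]_{\mu'}$ for all connected $\Gamma$ of excess at most $\frac14(k-2)^2+30$. Then $\mu'$ has at least $k$ atoms.
\end{lem}

\begin{proof}
Say that a function of $\mu$ has \emph{cost} at most $c$ if it is a fixed linear combination of quantities $[\Gamma]_\mu$ in which every component of $\Gamma$ has excess at most $c$. Since $[\Gamma]_\mu$ factors over components, functions of cost at most $\frac14(k-2)^2+30$ agree at $\mu$ and $\mu'$.

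\medskip\noindent\textbf{Step 1: Polynomials on the support.}
Let $P_j\subseteq L^2(\mu)$ be the space of polynomial functions of degree at most $j$, with $P_{-1}=0$. Put $\mathcal A_j=P_j/P_{j-1}$ and $\delta_j=\dim\mathcal A_j$. The spaces $\mathcal A_j$ form a graded commutative algebra generated by the linear forms, and $\mathcal A_j$ is spanned by their $j$th powers. In particular, $\delta_j=0$ implies $\delta_{j+1}=0$. We need two further facts for $j\ge1$, the first of which is a case of Macaulay's growth theorem.
\begin{enumerate}
\item[(i)] If $\delta_j=1$, then $\delta_{j+1}\le1$.
\item[(ii)] If $\delta_j=\delta_{j+1}=1$, there is a unit vector $\omega$ such that, for all $\xi\in\mathbb R^r$ and all $i\ge j$,
\begin{equation}\label{eq:direction}
\ip\xi u^i\equiv\ip\xi\omega^i\ip\omega u^i\pmod{P_{i-1}}.
\end{equation}
\end{enumerate}

For (i), let $y$ be a linear form such that $y^j$ spans $\mathcal A_j$. Every linear form $z$ satisfies $zy^{j-1}=\lambda(z)y^j$ in $\mathcal A_j$, where $\lambda$ is a linear functional with $\lambda(y)=1$. Then $zy^j=\lambda(z)y^{j+1}$, so $y^{j+1}$ spans $\mathcal A_{j+1}$.

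For (ii), put $z_0=z-\lambda(z)y$, so that $z_0\mathcal A_j=0$. Multiplication by $y$ is injective on $\mathcal A_j$, and $y(z_0f)=z_0(yf)=0$ for $f\in\mathcal A_{j-1}$. Hence $z_0\mathcal A_{j-1}=0$, and $z^i=\lambda(z)^iy^i$ in $\mathcal A_i$ for all $i\ge j$. Normalizing the vector that represents $\lambda$ gives \eqref{eq:direction}.

Let $D$ be the largest $j$ with $\delta_j>0$. Let $s$ be the largest $j$ with $\delta_j\ge2$, or $s=0$ if there is none. By (i), $\delta_j\ge2$ for $1\le j\le s$, and $\delta_j=1$ for $s<j\le D$. Put
\[
N=k-1-D=\sum_{j=1}^s(\delta_j-1)\ge s .
\]
List each $j$ from $1$ to $s$ exactly $\delta_j-1$ times, in increasing order. The $i$th entry is at most $i$, so
\begin{equation}\label{eq:head}
\sum_{j=1}^s(\delta_j-1)(j-1)\le\binom N2 .
\end{equation}
Finally, let $d_1\le\dots\le d_k$ list each $j\ge0$ exactly $\delta_j$ times. Then $L^2(\mu)$ has a basis of monomials with these degrees. If monomials of degrees $c_1\le\dots\le c_h$ are linearly independent, then $d_i\le c_i$ for all $i\le h$, because $\dim P_{c_i}\ge i$.

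\medskip\noindent\textbf{Step 2: Gram determinants.}
For a word $I$ in the letters $1,\dots,r$, let $u^I$ be the product of the corresponding coordinates of $u$. Define
\[
\Delta_\mu(c_1,\dots,c_h)=\sum_{|I_1|=c_1,\dots,|I_h|=c_h}\det\bigl(\E\,U^{I_i}U^{I_j}\bigr)_{i,j\le h}.
\]
This is positive exactly when there are linearly independent monomials of degrees $c_1,\dots,c_h$ in $L^2(\mu)$.

Expand the determinant, using an independent copy $U_i$ in row $i$. After summing over the words, the permutation $\sigma$ contributes $\pm\E\prod_i\ip{U_i}{U_{\sigma^{-1}(i)}}^{c_i}$. In this multigraph, a component with vertex set $S$ has excess $\sum_{i\in S}(c_i-1)$. So $\Delta$ has cost at most $\sum_i(c_i-1)_+$.

\medskip\noindent\textbf{Step 3: The case $D-N\le4$.}
We have $\Delta_\mu(d_1,\dots,d_k)>0$. It suffices to bound the cost of this function, since its positivity at $\mu'$ implies that $\mu'$ has at least $k$ atoms.

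Suppose that $D\le N$, and let $d_i=j\ge1$. If $j\le s$, then $i\ge2j$. If $j>s$, then $i=N+1+j>2j$. The cost is therefore at most
\[
\sum_{i=2}^k\bigl(\lfloor i/2\rfloor-1\bigr)=\bigl\lfloor(k-2)^2/4\bigr\rfloor .
\]
If $1\le D-N\le4$, then \eqref{eq:head} bounds the cost by
\[
\binom D2+\binom N2=\frac{(k-2)^2+(D-N)^2-1}4\le\frac{(k-2)^2}4+4 .
\]

\medskip\noindent\textbf{Step 4: The case $g=D-N\ge5$.}
The full determinant may now cost too much, so we truncate it. Let $s_1$ be the least integer with
\[
J:=\sum_{j=s+1}^{s_1}j\ge2D .
\]
Since $D\ge s+5$, we have $s+3\le s_1\le D$ and $J\le3D$. By \eqref{eq:head}, the degrees $d_i\le s$ satisfy $\sum(d_i-1)_+\le\binom s2+\binom N2\le N(N-1)$. Every function used below will have cost at most $N(N-1)+5D$. This is small enough, because $k-2=2N+g-1$ gives
\[
N(N-1)+5D-\tfrac14(k-2)^2=N(5-g)+30-\tfrac14(g-11)^2\le30 .
\]

Put $h=\dim P_{s_1}$, and use primes for the quantities of $\mu'$. The function $\Delta(d_1,\dots,d_h)$ has cost at most $N(N-1)+J$, so it is positive at $\mu'$. Hence $\mu'$ has at least $h$ atoms, and $d_i'\le d_i$ for $i\le h$. The function $\Delta(d_1',\dots,d_h')$ then obeys the same cost bound. It is therefore positive at $\mu$, and $d_i\le d_i'$ for $i\le h$.

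It follows that $\delta_j'=\delta_j$ for $j<s_1$ and that $\delta'_{s_1}\ge1$. By (i), $\delta'_{s_1}=1$. So \eqref{eq:direction} holds for all $i>s$ under both laws, with unit vectors $\omega$ and $\omega'$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the complement of $P_{s_1}$. Define
\[
R_{ij}=\E\bigl[(\Pi\ip\omega U^i)(\Pi\ip\omega U^j)\bigr],\qquad0\le i,j\le D,
\]
and define $R'$ from $\mu'$ and $\omega'$ in the same way, with the same $D$. By \eqref{eq:direction}, $\ip\omega u^i$ spans $\mathcal A_i$ for $i>s$. So $R$ has rank $D-s_1=k-h$. Also, $\mu'$ has at least $h+\operatorname{rank}R'$ atoms. It remains to prove that $R$ and $R'$ have the same rank.

\medskip\noindent\textbf{Step 5: Small minors of $R$.}
Fix $p\in\{0,1,2\}$ and indices $i_1,\dots,i_p,j_1,\dots,j_p$ in $\{0,\dots,D\}$ with even sum $m$. Then $m\le4D\le2J$. Let $h_0=\dim P_s$. For $\xi,\zeta\in\mathbb R^r$ and words with $|I_i|=d_i$, form the list
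\[
u^{I_1},\dots,u^{I_{h_0}},\quad\ip\xi u^{s+1},\dots,\ip\xi u^{s_1},\quad\ip\zeta u^{i_1},\dots,\ip\zeta u^{i_p}.
\]
Form a second list with $j_1,\dots,j_p$ in place of $i_1,\dots,i_p$. Let $\Psi(\xi,\zeta)$ be the determinant of the matrix of $L^2(\mu)$ inner products between the two lists, summed over the words.

Words with linearly dependent monomials contribute zero. For the other words, the monomials form a basis of $P_s$. By \eqref{eq:direction}, the first $h$ entries of each list are then a triangular transform, with determinant $\ip\xi\omega^J$, of the same entries at $\xi=\omega$. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
\Psi(\xi,\zeta)=\gamma\,\ip\xi\omega^{2J}\det\Bigl(\E\bigl[(\Pi\ip\zeta U^{i_a})(\Pi\ip\zeta U^{j_b})\bigr]\Bigr)_{a,b\le p},
\end{equation}
where $\gamma>0$ does not depend on $p$ or on the indices.

On polynomials that are homogeneous of degree $2J$ in each of $\xi$ and $\zeta$, define
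\[
\mathcal C=\frac1{((2J)!)^2}\Bigl(\sum_{i=1}^r\frac{\partial^2}{\partial\xi_i\,\partial\zeta_i}\Bigr)^{2J}.
\]
This map sends $\prod_i\ip\xi{y_i}\prod_i\ip\zeta{z_i}$ to the average of $\prod_i\ip{y_i}{z_{\sigma(i)}}$ over all permutations $\sigma$. In particular, it sends $\ip\xi\omega^{2J}f(\zeta)$ to $f(\omega)$. So \eqref{eq:schur} yields
\begin{equation}\label{eq:minor}
\mathcal C\bigl(\|\zeta\|^{2J-m}\Psi\bigr)=\gamma\det(R_{i_aj_b})_{a,b\le p}.
\end{equation}

To bound the cost of the left side, expand $\Psi$ as in Step 2. Each term has $d_i$ edges attached to vertex $i$ for every $i\le h_0$. It also has $2J$ factors of the form $\ip\xi{U_\cdot}$ and $m$ factors of the form $\ip\zeta{U_\cdot}$. The map $\mathcal C$ joins $m$ factors of the first kind to those of the second kind. Through $\|\zeta\|^{2J-m}$, it joins the remaining $2J-m$ factors in pairs. This adds $J+m/2\le5D$ edges. So the cost is at most $N(N-1)+5D$.

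The derivation also applies to $\mu'$. The right side of \eqref{eq:minor} is therefore the same for both laws.

\medskip\noindent\textbf{Step 6: Equality of the ranks.}
The case $p=0$ gives $\gamma=\gamma'$. The case $p=1$ gives $R_{ij}=R'_{ij}$ whenever $i+j$ is even. For even $i,i'$ and odd $j,j'$, the case $p=2$ shows that
\[
R_{ij}R_{j'i'}-R_{ii'}R_{j'j}
\]
is the same for both laws. Hence $R_{ij}R_{i'j'}=R'_{ij}R'_{i'j'}$. So the entries with $i+j$ odd agree up to one common sign. Either $R'=R$, or $R'_{ij}=(-1)^{i+j}R_{ij}$ for all $i$ and $j$. In both cases the ranks are equal.
\end{proof}

This proves the remaining bound in (a) and (c), and completes the proof of Theorem~\ref{thm:stationary}. \qed

\section{Proofs for the examples}

\subsection{Proof of Proposition \ref{prop:easy}}

By Theorem~\ref{thm:reveal}(a), it suffices to show that an $x$-equivalent parameter has at least $K_s$ sender communities. In case (a), the stars centered at a sender give all moments of $\E_bB(a,b)$ for $a\sim\pi^s$. They determine its law, which has $K_s$ atoms. In case (b), the cycles give the traces of all powers of $BB^*$. These determine the rank of $B$. \qed

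\subsection{Proof of Proposition \ref{prop:nomin}}

Put $a=(k-1)/2$, $b=a+1$ and $\varphi_0=\pi/(ab)$. Then $x_k=ab-a-b$, and $k-3\le x_k-1$. Let $M$ have $(\pi^s,\pi^r)=(Q_{0,0},Q_{0,\varphi_0})$, and let $M'$ have $(Q_{0,-\varphi_0},Q_{0,0})$. Their community numbers are $(k-1,k)$ and $(k,k-1)$. By Lemma~\ref{lem:poly}, they are $(x_k-1)$-equivalent.

Suppose that $M''\in\Theta(k-1,k-1)$ is $(k-3)$-equivalent to $M$. By expansion over subgraphs, the kernels $H=B''-\beta$ and $B-\beta$ have the same densities on connected motifs of excess at most $k-3=2a-2$. The two stars with two edges show that $H$ has zero row and column means. The cycles show that its nonzero singular values are $\varepsilon,\varepsilon$. A singular value decomposition therefore gives
\[
H=2\varepsilon\Re(z\bar y),
\]
where $z$ and $y$ are complex functions of the sender and receiver labels. They satisfy $\E z=\E z^2=0$ and $\E|z|^2=1$, and likewise for $y$.

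A path of length two between senders has kernel $2\varepsilon^2\Re(z\bar z')$. So $\E|z|^4$ is a fixed multiple of a density of excess one, and it equals $1$. Hence $|z|=1$, and in the same way $|y|=1$.

On the unit circle, $\Re(\zeta^j)$ is a polynomial of degree $j$ in $\Re\zeta$. Let $z_0,z_1,z_2$ be independent copies of $z$. The following are then fixed linear combinations of densities of excess at most $2a-2$:
\begin{gather*}
\E\Re\bigl((z_0\bar z_1)^j\bigr)=|\E z^j|^2\quad(j\le2a),\qquad
\E\Re\bigl((z\bar y)^j\bigr)=\Re\bigl(\E z^j\,\overline{\E y^j}\bigr)\quad(j=a,b),\\
\E\bigl[\Re\bigl((z_0\bar z_1)^a\bigr)\Re\bigl((z_0\bar z_2)^a\bigr)\bigr]=\tfrac12|\E z^a|^2+\tfrac12\Re\bigl(\E z^{2a}\,(\overline{\E z^a})^2\bigr).
\end{gather*}
They take the same values as under $M$. It follows that, for some angles $\alpha$ and $\varphi$,
\[
\E z^a=\tfrac ak e^{\mathrm ia\alpha},\qquad\E z^{2a}=\tfrac ak e^{2\mathrm ia\alpha},\qquad\E z^b=\tfrac bk e^{\mathrm ib\varphi},
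\]
and that $\E z^j=0$ for all other $j$ with $1\le j\le2a$.

Thus the law of $z$ and $Q_{\alpha,\varphi}$ have the same Fourier coefficients for $|j|\le k-1$. Their difference has at most $2k-1$ atoms, so it vanishes by the Vandermonde determinant. Then $Q_{\alpha,\varphi}$ has at most $k-1$ atoms, which means that $ab(\alpha-\varphi)\in2\pi\mathbb Z$. Similarly, $y$ has law $Q_{\alpha',\varphi'}$ with $ab(\alpha'-\varphi')\in2\pi\mathbb Z$.

The mixed moment with $j=a$ gives $a(\alpha-\alpha')\in2\pi\mathbb Z$. These three relations imply $ab(\varphi-\varphi')\in2\pi\mathbb Z$. But the mixed moment with $j=b$ gives $\cos b(\varphi-\varphi')=\cos b\varphi_0$, so $ab(\varphi-\varphi')\in\pi+2\pi\mathbb Z$. This is a contradiction. \qed

\begin{thebibliography}{99}\small
\bibitem{BNR} A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2019.
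\bibitem{BCL} P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39, 2011.
\bibitem{DG} D. Dacunha-Castelle and E. Gassiat. The estimation of the order of a mixture model. \emph{Bernoulli} 3, 1997.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{Gh} A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X} 6, 2016.
\bibitem{GKP} A. Grzesik, D. Kr\'al' and O. Pikhurko. Forcing generalised quasirandom graphs efficiently. \emph{Combin. Probab. Comput.} 33, 2024.
\bibitem{Har} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
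\bibitem{JKLW} J. Jin, Z. T. Ke, S. Luo and M. Wang. Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{LL} C. M. Le and E. Levina. Estimating the number of communities by spectral methods. \emph{Electron. J. Stat.} 16, 2022.
\bibitem{Lei} J. Lei. A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44, 2016.
\bibitem{LZZ} J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.} 52, 2024.
\bibitem{Lin} B. G. Lindsay. On the determinants of moment matrices. \emph{Ann. Statist.} 17, 1989.
\bibitem{LS} L. Lov\'asz and V. T. S\'os. Generalized quasirandom graphs. \emph{J. Combin. Theory Ser. B} 98, 2008.
\bibitem{MM} C. Matias and V. Miele. Statistical clustering of temporal networks through a dynamic stochastic block model. \emph{J. R. Stat. Soc. Ser. B} 79, 2017.
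\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2, 2019.
\bibitem{Qing} H. Qing. How many asymmetric communities are there in multi-layer directed networks? arXiv:2602.21569, 2026.
\bibitem{RQY} K. Rohe, T. Qin and B. Yu. Co-clustering directed graphs to discover asymmetries and directional communities. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.
\bibitem{RSWY} C. Rush, F. Skerman, A. S. Wein and D. Yang. Is it easier to count communities than find them? arXiv:2212.10872, 2022.
\bibitem{Su} W. Su, X. Guo, X. Chang and Y. Yang. Spectral co-clustering in multi-layer directed networks. \emph{Comput. Statist. Data Anal.} 198, 2024.
\end{thebibliography}

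\end{document}
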